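# The Round Complexity of Federated Convex Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL) without a trusted server, everything that a client uploads must satisfy differential privacy (DP). For convex losses, the best known private algorithms reach excess risk $\alpha$ in about $1/\alpha$ communication rounds, or $1/\sqrt\alpha$ rounds if the loss is smooth. It has been open whether this much interaction is necessary. To our knowledge, even two rounds had not been ruled out for general protocols. In this paper, we settle the question in high dimension. For $N\ge2$ clients with $n$ records each and $\delta\le 1/(20nN)$, every $T$-round $(\epsilon,\delta)$-DP protocol has worst-case excess risk $\Omega(1/T)$ for Lipschitz losses and $\Omega(1/T^2)$ for smooth losses, once the dimension is $\Omega(T^3\ln(nNT(1+\epsilon)))$. Message length and local computation are unrestricted. The main tool is a bound on the information revealed by an $(\epsilon,\delta)$-DP mechanism about strongly correlated records, which does not depend on their length. We also give a primal-dual algorithm with local steps that matches the lower bound up to a constant factor, for the empirical risk in both cases and for the population risk in the Lipschitz case.

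## I. Introduction

Federated learning (FL) lets many clients train one model through a parameter server (PS) while their records stay local. If the PS is not trusted, each client must randomize its uploads so that they satisfy differential privacy (DP). This requirement is called inter-silo record-level DP [2], and it reduces to local DP when each client has one record. The accuracy attainable under it is well understood [2], [3]. The number of communication rounds needed is not. The work [4] asked how much interaction convex optimization requires under local DP, and [3] left a rigorous lower bound for the inter-silo model as an open problem.

Three obstacles stand in the way. $(i)$ Unrestricted clients: a client may compute any function of its records, so oracle lower bounds do not apply. $(ii)$ Unrestricted messages: without privacy, one round suffices, because the clients can upload their data. $(iii)$ Approximate DP: a client with order $\ln(1/\delta)/\epsilon$ identical records may publish that record exactly, however long it is. Privacy therefore does not act as a simple bandwidth limit.

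Our algorithm builds on the primal-dual scheme of Li, Wang, Chang and Chi [1]. It splits the problem by consensus constraints, runs many local steps on the augmented Lagrangian, and perturbs one message per round, with the quadratic penalty controlling the sensitivity. We adapt this idea to obtain an algorithm with the optimal number of rounds. In our hard instance, the consensus multipliers spell out the solution of a pointer-chasing problem.

### A. Related works

The work [2] obtained optimal excess risk bounds for homogeneous clients. The work [3] extended them to heterogeneous clients using $\widetilde{\mathcal O}(1/\alpha)$ rounds for Lipschitz losses and $\widetilde{\mathcal O}(1/\sqrt\alpha)$ rounds for smooth losses. Without privacy, $\mathcal O(1/\alpha)$ rounds are achieved through local steps in [8]–[10]. The lower bounds of [6]–[8] have the same order, but they restrict the clients to span-type updates or oracle queries.

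For local DP, [4] proved lower bounds for algorithms that inspect the loss only near query points. The work [5] removed this restriction for one-round protocols and showed that they need exponentially many records, even for linear models. The work [11] used pointer chasing to separate $k$ from $k+1$ rounds of sequentially interactive local DP, for a combinatorial task.

The work [12] bounded the information cost of pure DP protocols. Such bounds fail in general for approximate DP [13], although a version survives for independent records [14]. Our remedy combines the Boneh–Shaw fingerprinting code [15], padded with constant columns as in [16], [17], with approximate tensorization of entropy [18], [19]. Table I summarizes the comparison.

**TABLE I.** Rounds needed for excess risk $\alpha$ with Lipschitz convex losses in high dimension

| Work | Protocols | Privacy | Rounds |
|---|---|---|---|
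| [6]–[8] | span or oracle | none | $\Omega(1/\alpha)$ |
| [5] | arbitrary, $n=1$ | local DP | at least 2 |
| [3] | upper bound | inter-silo DP | $\widetilde{\mathcal O}(1/\alpha)$ |
| This paper | arbitrary, any $n$ | inter-silo DP | $\Theta(1/\alpha)$ |

### B. Contributions

- We prove a lower bound on the rounds of arbitrary private protocols (Theorem 3). It covers smooth and non-smooth losses, empirical and population risk, and fully interactive local DP with i.i.d. users.
- We show that $(\epsilon,\delta)$-DP limits the revealed information whenever the data distribution satisfies approximate tensorization (Lemma 3).
- We give a matching primal-dual algorithm (Theorem 2). For Lipschitz losses, it removes the extra logarithmic factors in the risk and round bounds of [3].

**Synopsis:** Section II states the model. Section III gives the algorithm and its privacy guarantee. Section IV presents the upper and lower bounds, and Section V concludes.

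**Notation:** $\|\cdot\|$ is the Euclidean norm and $[N]=\{1,\dots,N\}$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. $C_0,C_1,C_2$ are absolute constants.

## II. Problem Statement and Preliminaries

### A. Federated Learning (FL)

Client $i\in[N]$ holds records $z_{i,1},\dots,z_{i,n}$. The model lies in $\mathcal X=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le R\}$.

**Assumption 1.** For every record $z$, the loss $\ell(\cdot;z)$ is convex, $G$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. The value $\beta=\infty$ denotes the non-smooth case.

The empirical risk is
$$\widehat F(\mathbf x)=\frac1N\sum_{i=1}^Nf_i(\mathbf x),\qquad f_i(\mathbf x)=\frac1n\sum_{j=1}^n\ell(\mathbf x;z_{i,j}).$$
If the records are independent and those of client $i$ have law $\mathcal P_i$, the population risk is $F=\mathbb E\widehat F$. The excess risk of $\mathbf x$ is its risk minus the minimum over $\mathcal X$.

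In each round of a *protocol*, the PS sends an arbitrary message to each client. Each client then uploads an arbitrary, possibly empty, message that depends on its records, private coins and history. The *view* $V$ consists of the coins of the PS and all uploads. The output $\widehat{\mathbf x}\in\mathcal X$ is a function of $V$.

### B. Preliminaries of Primal-dual Method

With local copies and constraints $\mathbf x_i=\mathbf x_0$, client $i$ has the augmented Lagrangian
$$f_i(\mathbf x_i)+\langle\boldsymbol\lambda_i,\mathbf x_0-\mathbf x_i\rangle+\tfrac\rho2\|\mathbf x_i-\mathbf x_0\|^2. \tag{1}$$
At $\boldsymbol\lambda_i=\mathbf 0$, its minimum over $\mathbf x_i\in\mathbb R^d$ is the Moreau envelope $f_i^\rho(\mathbf x_0)$. If $\mathbf x_i^\star$ is the minimizer, the updated multiplier $\rho(\mathbf x_0-\mathbf x_i^\star)$ equals $\nabla f_i^\rho(\mathbf x_0)$. We use the standard facts that $f_i^\rho$ is convex, $G$-Lipschitz and $\min\{\rho,\beta\}$-smooth, and that
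$$f_i-G^2/(2\rho)\le f_i^\rho\le f_i. \tag{2}$$

### C. Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if, for any two inputs that differ in one record, their views $V,V'$ satisfy $\Pr[V\in S]\le e^\epsilon\Pr[V'\in S]+\delta$ for all measurable $S$.

The lower bound needs only this condition. Our algorithm has the stronger inter-silo property that each client is private against any adaptive behavior of the other parties.

**Lemma 1** ([22]). *Let $\epsilon\le\ln(1/\delta)$. A client releases adaptively chosen vectors with independent noise $\mathcal N(\mathbf 0,\sigma_t^2\mathbf I_d)$. Suppose that changing a given record moves the $t$-th vector by at most $s_t$, for every history. If $\sum_ts_t^2/\sigma_t^2\le\epsilon^2/(4\ln(1/\delta))$, the releases are $(\epsilon,\delta)$-DP with respect to that record.*

Let $T_{\rm emp}(\alpha)$ be the least $T$ such that every loss satisfying Assumption 1 admits a $T$-round $(\epsilon,\delta)$-DP protocol with expected excess empirical risk at most $\alpha$ on all datasets. Define $T_{\rm pop}(\alpha)$ likewise over all $\mathcal P_1,\dots,\mathcal P_N$. We write
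$$\Gamma=\frac{\sqrt{d\ln(1/\delta)}}{\epsilon n\sqrt N},\qquad \Xi=\min\Big\{\frac{GR}{\alpha},\sqrt{\frac{\beta R^2}{\alpha}}\Big\}.$$
The benchmark excess risks of [2], [3] are of order $GR\,\Gamma$ (empirical) and $GR(\Gamma+1/\sqrt{nN})$ (population).

## III. Federated Accelerated Primal-dual Algorithm with DP

### A. Proposed Algorithm

As in [1], each client takes $Q$ local steps on (1) and perturbs only the result. We make two changes. The multiplier is reset in every round, so no unperturbed state carries information between rounds. In its place, the PS uses the accelerated method of [23].

**Algorithm 1.** Input: $T,Q,\rho,\gamma,\sigma$ and $\mathbf w^0=\mathbf y^0\in\mathcal X$. For $t=1,\dots,T$, with $\tau_t=2/(t+1)$:

1. **PS side:** broadcast $\mathbf x_0^t=(1-\tau_t)\mathbf w^{t-1}+\tau_t\mathbf y^{t-1}$.
2. **Client side:** set $\mathbf x_i^{t,1}=\mathbf x_0^t$. For $r=1,\dots,Q$, pick $\mathbf g^r\in\partial f_i(\mathbf x_i^{t,r})$ and set
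$$\mathbf x_i^{t,r+1}=\big(1-\tfrac1r\big)\mathbf x_i^{t,r}+\tfrac1r\big(\mathbf x_0^t-\mathbf g^r/\rho\big).$$
3. **Client side:** compute $\boldsymbol\lambda_i^t=\rho(\mathbf x_0^t-\mathbf x_i^{t,Q+1})$ and upload $\widetilde{\boldsymbol\lambda}_i^t=\boldsymbol\lambda_i^t+\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$.
4. **PS side:** let $\mathbf y^t$ be the projection of $\mathbf y^{t-1}-\frac{\gamma t}{N}\sum_i\widetilde{\boldsymbol\lambda}_i^t$ onto $\mathcal X$, and set $\mathbf w^t=(1-\tau_t)\mathbf w^{t-1}+\tau_t\mathbf y^t$.

The output is $\mathbf w^T$.

### B. Privacy Analysis

**Lemma 2.** *We have $\|\boldsymbol\lambda_i^t-\nabla f_i^\rho(\mathbf x_0^t)\|\le2G/\sqrt Q$. If $Q\ge4n^2$, then for every fixed $\mathbf x_0^t$ the sensitivity of $\boldsymbol\lambda_i^t$ is at most $4G/n$.*

*Proof:* See Appendix A.

Lemmas 1 and 2 give the total privacy loss directly.

**Theorem 1.** *If $\epsilon\le\ln(1/\delta)$, $Q\ge4n^2$ and $\sigma=8G\sqrt{T\ln(1/\delta)}/(n\epsilon)$, then Algorithm 1 is $(\epsilon,\delta)$-DP.*

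## IV. Round Complexity Analysis

### A. Convergence Result

**Theorem 2.** *Let $\epsilon\le1$, $0<\delta\le1/(20nN)$ and $\alpha\le GR$.*

*(a) If $\alpha\ge64GR\,\Gamma$, then $T_{\rm emp}(\alpha)\le\lceil6\Xi\rceil$.*

*(b) If $\alpha\ge C_1GR(\Gamma+1/\sqrt{nN})$, then $T_{\rm pop}(\alpha)=\mathcal O(GR/\alpha)$.*

*Proof:* See Appendix B.

### B. Lower Bound

The following is our main result.

**Theorem 3.** *Let $N\ge2$, $n,T\ge1$, $\epsilon\ge0$, $0\le\delta\le1/(20nN)$ and*
$$d\ge C_0T^3\ln\big(nNT(1+\epsilon)\big). \tag{3}$$
*There is a loss satisfying Assumption 1 for which every $T$-round $(\epsilon,\delta)$-DP protocol has, on some input, expected excess risk at least*
$$\min\Big\{\frac{GR}{32\,T},\ \frac{\beta R^2}{768\,T^2}\Big\}. \tag{4}$$
*This holds for both the empirical and the population risk. If $n=1$, the population bound holds even with $\mathcal P_1=\dots=\mathcal P_N$.*

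*Proof:* See Appendix C.

**Corollary 1.** *Let $N\ge2$, $\Xi>32$ and $d\ge C_2\Xi^3\ln(nN)$. Under the conditions of Theorem 2(a),*
$$\Xi/32\le T_{\rm emp}(\alpha)\le\lceil6\Xi\rceil.$$
*Under those of Theorem 2(b), $T_{\rm pop}(\alpha)\ge\Xi/32$, and $T_{\rm pop}(\alpha)=\Theta(GR/\alpha)$ when $\beta=\infty$.*

*Proof:* Apply Theorem 3 with $T=\lceil\Xi/32\rceil-1$, for which (4) exceeds $\alpha$. Condition (3) holds because $T\le1/\Gamma\le n\sqrt N$. ∎

We now state the tool that overcomes obstacle $(iii)$. Let $\nu$ be a finitely supported law of $m$ records $Z=(Z^1,\dots,Z^m)$. Let $\mathbb E_j$ denote conditional expectation under $\nu$ given $Z^{-j}$, the records other than $Z^j$. The law $\nu$ satisfies *approximate tensorization with constant $A$* [18] if
$$\mathbb E_\nu\Big[h\ln\frac h{\mathbb E_\nu h}\Big]\le A\sum_{j=1}^m\mathbb E_\nu\Big[h\ln\frac h{\mathbb E_jh}\Big]\quad\text{for all }h\ge0. \tag{5}$$

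**Lemma 3.** *Let $Z\sim\nu$, where $\nu$ satisfies (5), and let $V$ be the output of an $(\epsilon,\delta)$-DP mechanism on $Z$. Put $h_V(z)=\Pr[Z=z\mid V]/\nu(z)$. For every $K>0$,*
$$\Pr[\ln h_V(Z)>K]\le2m\delta+\frac{Am(\epsilon+2)+1}{K}.$$

*Proof:* See the Supplementary Materials.

**Remark 1** (Impact of the sample size). Additional data is a poor substitute for interaction. With $\delta\le1/(20nN)$, reaching accuracy $\alpha$ in $T<\Xi/32$ rounds requires $nN\ge e^{d/(C_0T^3)}/(T(1+\epsilon))$. Taking $n=1$ answers the question of [4] for general convex losses in high dimension. Unlike the loss in [5], ours is not a linear model.

**Remark 2** (Impact of the dimension). Ignoring logarithms, the benchmark risks are nontrivial for $d\lesssim(\epsilon n\sqrt N)^2$. At those risks, Corollary 1 applies whenever $d\gtrsim(\epsilon n\sqrt N)^{6/5}$. For smooth losses with $\beta R\asymp G$, it applies whenever $d\gtrsim(\epsilon n\sqrt N)^{6/7}$. In these ranges, the round bounds of [3] are optimal up to logarithms. For smaller $d$, Theorem 3 gives a lower bound of order $\min\{\Xi,(d/\ln(nN))^{1/3}\}$, which we do not claim is tight.

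**Remark 3** (Impact of DP). Some condition on $\delta$ is necessary. Publishing each record with probability $\delta$ is $(0,\delta)$-DP and gives the PS about $\delta nN$ raw records. Theorem 3 concerns statistical privacy of the full view, so it does not cover computational privacy or secure aggregation across all clients.

## V. Conclusion

We have shown that privacy alone forces $\Theta(1/\alpha)$ rounds in high-dimensional federated learning with Lipschitz convex losses, and $\Omega(1/\sqrt\alpha)$ rounds with smooth losses. A primal-dual method that uploads one noisy vector per round is optimal for the former, and for the empirical risk in the latter. We have not determined the round complexity in low dimension or for identically distributed clients with $n>1$, and we have not optimized the number of local steps.

## Appendix A: Proof of Lemma 2

Drop the indices $i,t$. Let $\psi=f+\frac\rho2\|\cdot-\mathbf x_0\|^2$ have minimizer $\mathbf x^\star$. By induction, $\|\mathbf x^r-\mathbf x_0\|\le G/\rho$. The local update is $\mathbf x^{r+1}=\mathbf x^r-\mathbf s^r/(\rho r)$, where $\mathbf s^r=\mathbf g^r+\rho(\mathbf x^r-\mathbf x_0)\in\partial\psi(\mathbf x^r)$ has norm at most $2G$. Strong convexity gives $\langle\mathbf s^r,\mathbf x^r-\mathbf x^\star\rangle\ge\rho\|\mathbf x^r-\mathbf x^\star\|^2$. Hence
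$$\|\mathbf x^{r+1}-\mathbf x^\star\|^2\le\Big(1-\frac2r\Big)\|\mathbf x^r-\mathbf x^\star\|^2+\frac{4G^2}{\rho^2r^2}.$$
Induction yields $\|\mathbf x^{r+1}-\mathbf x^\star\|^2\le4G^2/(\rho^2r)$, which proves the first claim.

For a neighboring dataset, let $\psi'$ be the objective and $\mathbf x'$ its minimizer. Since $\psi-\psi'$ is $(2G/n)$-Lipschitz, the usual argument [25] gives
$$\rho\|\mathbf x'-\mathbf x^\star\|^2\le\psi(\mathbf x')-\psi(\mathbf x^\star)+\psi'(\mathbf x^\star)-\psi'(\mathbf x')\le\frac{2G}n\|\mathbf x'-\mathbf x^\star\|. \tag{6}$$
The exact multipliers thus differ by at most $2G/n$. The computed ones differ by at most $2G/n+4G/\sqrt Q\le4G/n$. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

We allow a public regularizer. To minimize $\Phi=\widehat F+\frac\mu2\|\cdot-\mathbf c\|^2$ with $\mu\ge0$, the PS adds $\mu(\mathbf x_0^t-\mathbf c)$ to the average upload. Put $H=\min\{\rho,\beta\}+\mu$ and $\chi=\sigma\sqrt{d/N}$.

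**Lemma 4.** *Fix the data and $\mathbf x\in\mathcal X$. If $\mathbb E\|\mathbf w^0-\mathbf x\|^2\le\Delta^2$ and $\gamma=\min\{1/(4H),\Delta/(\chi T^{3/2})\}$, then*
$$\mathbb E\Phi(\mathbf w^T)-\Phi(\mathbf x)\le\frac{G^2}{2\rho}+\frac{4H\Delta^2}{T^2}+\frac{2\Delta\chi}{\sqrt T}+\frac{4GR}{\sqrt Q}. \tag{7}$$

*Proof:* We follow [23]. Let $\Psi$ be $\Phi$ with each $f_i$ replaced by $f_i^\rho$, so that $\Psi$ is $H$-smooth. By Lemma 2, the PS uses the direction $\nabla\Psi(\mathbf x_0^t)+\mathbf b^t+\boldsymbol\xi^t$. Here $\|\mathbf b^t\|\le2G/\sqrt Q$, and $\boldsymbol\xi^t$ is fresh centered noise with $\mathbb E\|\boldsymbol\xi^t\|^2=\chi^2$.

Let $W_t=t(t+1)/2$ and $\mathbf d^t=\mathbf y^t-\mathbf y^{t-1}$. Smoothness and convexity give
$$W_t\Psi(\mathbf w^t)\le W_{t-1}\Psi(\mathbf w^{t-1})+t\Psi(\mathbf x)+t\langle\nabla\Psi(\mathbf x_0^t),\mathbf y^t-\mathbf x\rangle+H\|\mathbf d^t\|^2.$$
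By the projection inequality, the inner-product term is at most
$$\frac{\|\mathbf y^{t-1}-\mathbf x\|^2-\|\mathbf y^t-\mathbf x\|^2-\|\mathbf d^t\|^2}{2\gamma}+\frac{4GRt}{\sqrt Q}-t\langle\boldsymbol\xi^t,\mathbf y^{t-1}-\mathbf x\rangle-t\langle\boldsymbol\xi^t,\mathbf d^t\rangle.$$
The last term is at most $\gamma t^2\|\boldsymbol\xi^t\|^2+\|\mathbf d^t\|^2/(4\gamma)$. Since $H\le1/(4\gamma)$, the total coefficient of $\|\mathbf d^t\|^2$ is nonpositive. Summing, taking expectations and dividing by $W_T$ gives
$$\mathbb E\Psi(\mathbf w^T)-\Psi(\mathbf x)\le\frac{\Delta^2}{\gamma T^2}+\gamma T\chi^2+\frac{4GR}{\sqrt Q}.$$
The choice of $\gamma$ and (2) yield (7). ∎

### B. Completing the Proof of Theorem 2

*Part (a).* Take $\mu=0$, $\mathbf w^0=\mathbf 0$, $\Delta=R$, $\rho=2G^2/\alpha$, $T=\lceil6\Xi\rceil$ and $Q\ge\max\{4n^2,(16GR/\alpha)^2\}$. With $\sigma$ from Theorem 1, we have $\chi/\sqrt T=8G\Gamma$. Each term of (7) is then at most $\alpha/4$.

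*Part (b).* Let $\omega=\alpha/(C_1GR)\ge\Gamma+1/\sqrt{nN}$ and $P=\lceil\log_4(1/\omega)\rceil$. It suffices to reach excess risk $\mathcal O(GR\omega)$ in $\mathcal O(1/\omega)$ rounds.

First suppose $n<2P$. Then $n\le\frac12\log_2(nN)+2\le\ln(1/\delta)$, so $\sqrt{d/(nN)}\le\Gamma$. The process $F-\widehat F$ has sub-Gaussian increments of scale $\mathcal O(G\|\mathbf x-\mathbf x'\|/\sqrt{nN})$. By Dudley's inequality [26], its expected oscillation on $\mathcal X$ is $\mathcal O(GR\sqrt{d/(nN)})$. Part (a) with accuracy $64GR\omega$ therefore suffices.

Now suppose $n\ge2P$. We use localization [24], [3]. Phase $k\in[P]$ uses $n_k=\lceil n/2^{k+1}\rceil$ fresh records per client, with empirical risk $\widehat F_k$. These counts sum to at most $n/2+P\le n$. Put $\omega_k=2^{k+1}\omega$, $\mu_k=8^kG\omega/R$, $\mathbf c_0=\mathbf 0$ and
$$\mathbf m_k=\arg\min_{\mathcal X}\ \widehat F_k+\tfrac{\mu_k}2\|\cdot-\mathbf c_{k-1}\|^2 .$$
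Strong convexity gives $\|\mathbf m_k-\mathbf c_{k-1}\|\le G/\mu_k$.

Let $J$ be the largest nonnegative integer with $512\cdot2^J\omega_k\le1$, or $0$ if there is none. Starting from $\mathbf c_{k-1}$, run Algorithm 1 for $j=0,\dots,J-1$, each time from the previous output, with
$$\Delta_j=\frac{G}{2^j\mu_k},\quad\rho_j=16\cdot4^j\mu_k,\quad T_j=48\cdot2^j,\quad\sigma_j=\frac{8G\sqrt{T_j\ln(1/\delta)/p_j}}{n_k\epsilon},$$
where $p_j=(512\cdot2^j\omega_k)^2$. For sufficiently large $Q\ge4n_k^2$, each term of (7) is at most $\mu_k\Delta_j^2/32$. By strong convexity, the mean squared distance to $\mathbf m_k$ after run $j$ is at most $\Delta_j^2/4=\Delta_{j+1}^2$. The final point $\mathbf c_k$ thus satisfies
$$\mathbb E\|\mathbf c_k-\mathbf m_k\|^2\le(1024\,\omega_kG/\mu_k)^2. \tag{8}$$
Phase $k$ takes at most $1/\omega_k$ rounds, so the total is at most $1/\omega$. Privacy follows from Lemma 1, because $\sum_jp_j\le1$ and each record is used in one phase.

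As in (6), replacing one record of phase $k$ moves $\mathbf m_k$ by at most $2G/(\mu_kn_kN)$. Let $\mathbf m_0$ minimize $F$ on $\mathcal X$. The replace-one argument of [25], which needs only independence, gives
$$\mathbb E[F(\mathbf m_k)-F(\mathbf m_{k-1})]\le\frac{\mu_k}2\mathbb E\|\mathbf m_{k-1}-\mathbf c_{k-1}\|^2+\frac{2G^2}{\mu_kn_kN}=\mathcal O(2^{-k}GR\omega).$$
The last step uses (8), $\|\mathbf m_0\|\le R$ and $1/(nN)\le\omega^2$. Finally, (8) gives $\mathbb E[F(\mathbf c_P)-F(\mathbf m_P)]\le2048\,GR\,4^{-P}=\mathcal O(GR\omega)$. Summing these bounds proves the claim for the output $\mathbf c_P$. ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

Let $m=nN$, $L=2T+1$, $G_0=\min\{G,\beta R/(8L)\}$ and $M=2^b$. The integer $b$ is chosen at the end. For $D=\lfloor4096L^2\ln M\rfloor+1$, there are unit vectors $\mathbf e_1,\dots,\mathbf e_M\in\mathbb R^D$ with
$$|\langle\mathbf e_a,\mathbf e_{a'}\rangle|\le\frac1{32L}\qquad(a\ne a'). \tag{9}$$
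Indeed, by Hoeffding's inequality, normalized random sign vectors violate (9) with probability at most $M^2e^{-D/(2048L^2)}<1$. We split the first $LD$ coordinates of $\mathbf x$ into blocks $\mathbf x[1],\dots,\mathbf x[L]\in\mathbb R^D$.

*The loss.* An *odd record* lists a map $\pi_l:[M]\to[M]$ for each odd $l\in[L]$, and an *even record* does so for each even $l$. Define
$$\varphi_1(\mathbf x)=-\langle\mathbf e_{\pi_1(1)},\mathbf x[1]\rangle,\qquad\varphi_l(\mathbf x)=\max_{a\in[M]}\big\{\langle\mathbf e_a,\mathbf x[l-1]\rangle-\langle\mathbf e_{\pi_l(a)},\mathbf x[l]\rangle\big\}\quad(l\ge2).$$
Let $\ell_0(\cdot;z)=(G_0/\sqrt L)\sum_l\varphi_l$, summed over the levels listed in $z$. This is the odd–even chain of [6] with pointers in place of coordinates. Levels of equal parity involve disjoint blocks, so $\ell_0$ is convex and $G_0$-Lipschitz. The loss $\ell$ is the Moreau envelope $\ell_0^\beta$, or $\ell_0$ itself if $\beta=\infty$. A *null record* has zero loss.

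*The random input.* We give odd records to $\lfloor N/2\rfloor$ clients and even records to another $\lfloor N/2\rfloor$. A remaining client gets null records. In the i.i.d. case with $n=1$, each client's type is instead a fair coin.

Each value $\pi_l(a)$ occupies $b$ bit positions, which we call *columns*. Let $\eta=1/(20Lb)$. Each column $c$ receives an independent threshold $\theta_c$, which is uniform on $(0,1)$ with probability $\eta$ and uniform on $\{0,1\}$ otherwise. Each record draws an independent uniform *label* $u\in(0,1)$ and has the bit $\mathbf 1\{u\le\theta_c\}$ in each column $c$ of its type. For fixed thresholds, this defines the laws $\mathcal P_i$.

The bits $\mathbf 1\{\theta_c\ge1/2\}$ define independent, uniformly random *reference maps* $\bar\pi_1,\dots,\bar\pi_L$. Their path is $a_0=1$, $a_l=\bar\pi_l(a_{l-1})$. We use two events.

- $\mathcal E_1$: the $Lb$ columns encoding the values $\bar\pi_l(a_{l-1})$ all have $\theta_c\in\{0,1\}$. The indicators of $\theta_c\in\{0,1\}$ are independent of the reference maps, so $\Pr[\mathcal E_1]\ge0.95$.
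- $\mathcal E_2$: any two labels are at least $\zeta=1/(20m^2)$ apart. A union bound gives $\Pr[\mathcal E_2]\ge0.95$.

### B. Sketch of the Proof

The proof rests on Lemma 3 and three further lemmas, all proved in the Supplementary Materials. The first shows that an accurate model identifies the end of the path. Let
$$\mathcal S(\mathbf x)=\{a\in[M]:\langle\mathbf e_a,\mathbf x[L]\rangle\ge R/(4\sqrt L)\}.$$

**Lemma 5.** *For $\mathbf x\in\mathcal X$, we have $|\mathcal S(\mathbf x)|\le32L$. On $\mathcal E_1$, if $a_L\notin\mathcal S(\mathbf x)$, then both excess risks of $\mathbf x$ are at least $3G_0R/(16L)$.*

The second shows that the rare fractional thresholds make Lemma 3 applicable.

**Lemma 6.** *Given the types and any labels satisfying $\mathcal E_2$, the law $\nu$ of the $m$ records satisfies (5) with $A=2m/(\eta\zeta)^2$.*

The third is an information form of the pointer-chasing bound [20], [21]. Alice holds the odd reference maps and Bob the even ones. They have private coins and public coins $V_0$. They exchange messages $V_1,\dots,V_{L-1}$, where $V_t$ is sent by the holder of $\bar\pi_{t+1}$. Write $V=(V_0,\dots,V_{L-1})$.

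**Lemma 7.** *If $I(\bar\pi;V)\le I_0$, then any set of at most $32L$ elements determined by $V$ contains $a_L$ with probability at most $32L/M+L\sqrt{I_0/(2M)}$.*

### C. Completing the Proof of Theorem 3

Condition on the types and on labels satisfying $\mathcal E_2$. Bob simulates the clients with even records and Alice simulates the rest. Each samples the corresponding data, $Z_B$ or $Z_A$, from its conditional law given his or her reference maps. The coins of the PS are public. In each round, Bob sends the uploads of his clients and then Alice sends hers. This is a protocol with $2T=L-1$ messages whose transcript $V$ is the view of the PS.

Let $h=h_V(Z)$ and $K=20(Am(\epsilon+2)+1)$. Lemmas 3 and 6 give
$$\Pr[h>e^K]\le0.15. \tag{10}$$

We convert this tail bound into an information bound by truncating the protocol. Let $h_t^A$ be the posterior probability of the true $Z_A$ given $V_0,\dots,V_t$, divided by its prior probability. Define $h_t^B$ likewise. Independent inputs remain independent given a transcript prefix. Therefore, given $Z$, the prefix has density $h_t^Ah_t^B$ with respect to its unconditional law, and a message leaves the receiver's ratio unchanged.

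Since $h$ is the density of the law of $(Z,V)$ with respect to the product of its marginals, we have $\mathbb E[h_t^A/h]\le1$ and $\mathbb E[h_t^B/h]\le1$. By Markov's inequality and a union bound, with probability at least $0.95$ no sender's ratio ever exceeds $20Lh$.

Set $B=20Le^K$. If a message would raise its sender's ratio above $B$, replace it and all later messages by $\bot$. The sender can check this condition, so the result is again a two-party protocol. By (10), its transcript $V'$ equals $V$ with probability at least $0.8$.

Every prefix of $V'$ without $\bot$ has $h_t^Ah_t^B\le B^2$. Hence, for every $z$, the law of $V'$ given $Z=z$ is dominated by $B^2\sum_{t=0}^{L-1}\mathsf Q_t$, where $\mathsf Q_t$ is the unconditional law of $(V_0,\dots,V_t,\bot,\dots,\bot)$. Comparing with the probability measure $L^{-1}\sum_t\mathsf Q_t$ and using data processing, we obtain
$$I(\bar\pi;V')\le I(Z;V')\le I_0:=\ln(LB^2)=\mathcal O\big(m^6L^2b^2(1+\epsilon)\big).$$

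Choose the least positive integer $b$ with $2^b\ge100L^2I_0$. Then $b=\mathcal O(\ln(mT(1+\epsilon)))$, so (3) ensures $LD\le d$. Apply Lemma 7 to $V'$, using the set $\mathcal S(\widehat{\mathbf x})$ if no truncation occurs and the empty set otherwise. Its bound is at most $0.1$. The original protocol therefore has $\Pr[a_L\in\mathcal S(\widehat{\mathbf x})]\le0.3$.

Now remove the conditioning. With probability at least $1-0.05-0.05-0.3>1/2$, the event $\mathcal E_1$ holds and $a_L\notin\mathcal S(\widehat{\mathbf x})$. By Lemma 5, both excess risks have expectation at least $3G_0R/(32L)$. Since $L\le3T$, this is at least (4). Averaging gives fixed thresholds for the population claim and a fixed dataset for the empirical claim. ∎

## Supplementary Materials: Proofs

### S-I. Proof of Lemma 3

Let $\mathsf P_z$ be the law of $V$ on input $z$. Its density with respect to the unconditional law of $V$ is $v\mapsto h_v(z)$. Likewise, $v\mapsto(\mathbb E_jh_v)(z)$ is the density of a mixture $\mathsf P_{z,j}$ of laws $\mathsf P_{z'}$, where $z'$ agrees with $z$ outside record $j$.

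For $S=\{v:h_v(z)>2e^\epsilon(\mathbb E_jh_v)(z)\}$, privacy gives
$$\mathsf P_z(S)\le e^\epsilon\mathsf P_{z,j}(S)+\delta\le\tfrac12\mathsf P_z(S)+\delta.$$
Thus $\mathsf P_z(S)\le2\delta$. The event $\mathcal G$ that $h_V(Z)\le2e^\epsilon(\mathbb E_jh_V)(Z)$ for all $j$ has probability at least $1-2m\delta$.

Fix $v$. Write $h=h_v$ and $g=h\mathbf 1_{\mathcal G}$, so that $\mathbb E_\nu g\le\mathbb E_\nu h=1$. For each $j$, the inequality $x\ln(y/x)\le y/e$ gives
$$\mathbb E_\nu\Big[g\ln\frac g{\mathbb E_jg}\Big]=\mathbb E_\nu\Big[g\ln\frac h{\mathbb E_jh}\Big]+\mathbb E_\nu\Big[(\mathbb E_jg)\ln\frac{\mathbb E_jh}{\mathbb E_jg}\Big]\le\epsilon+\ln2+\frac1e\le\epsilon+2.$$
Applying (5) to $g$ yields
$$\mathbb E_\nu[g\ln h]\le\mathbb E_\nu\Big[g\ln\frac g{\mathbb E_\nu g}\Big]\le Am(\epsilon+2).$$
Since $h\ln h\ge-1/e$, it follows that $\mathbb E_\nu[g(\ln h)_+]\le Am(\epsilon+2)+1$. Integrating over $v$ gives the same bound for $\mathbb E[\mathbf 1_{\mathcal G}(\ln h_V(Z))_+]$. Markov's inequality completes the proof. ∎

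### S-II. Proof of Lemma 5

Let $s=|\mathcal S(\mathbf x)|$. By (9),
$$\frac{sR}{4\sqrt L}\le\Big\langle\sum_{a\in\mathcal S(\mathbf x)}\mathbf e_a,\mathbf x[L]\Big\rangle\le R\sqrt{s+\frac{s^2}{32L}},$$
which gives $s\le32L$.

On $\mathcal E_1$, every possible record satisfies $\pi_l(a_{l-1})=a_l$ at its levels. Take an odd record $z$ and an even record $z'$. Choosing $a=a_{l-1}$ in each maximum shows that $\ell_0(\mathbf x;z)\ge\langle\boldsymbol\lambda,\mathbf x\rangle$ and $\ell_0(\mathbf x;z')\ge\langle\boldsymbol\lambda',\mathbf x\rangle$, with the multipliers
$$\boldsymbol\lambda=\tfrac{G_0}{\sqrt L}(-\mathbf e_{a_1},\mathbf e_{a_2},\dots,\mathbf e_{a_{L-1}},-\mathbf e_{a_L}),\qquad\boldsymbol\lambda'=\tfrac{G_0}{\sqrt L}(\mathbf e_{a_1},-\mathbf e_{a_2},\dots,-\mathbf e_{a_{L-1}},\mathbf 0).$$
These cancel in every block but the last. If $a_L\notin\mathcal S(\mathbf x)$, then (2) and $G_0\le\beta R/(8L)$ give
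$$\ell(\mathbf x;z)+\ell(\mathbf x;z')\ge-\frac{G_0R}{4L}-\frac{G_0^2}\beta\ge-\frac{3G_0R}{8L}.$$

Consider $\mathbf x^\circ=(R/\sqrt L)(\mathbf e_{a_1},\dots,\mathbf e_{a_L})\in\mathcal X$. We have $\varphi_1(\mathbf x^\circ)=-R/\sqrt L$. For $l\ge2$, the term $a=a_{l-1}$ in $\varphi_l(\mathbf x^\circ)$ vanishes, and by (9) every other term is at most $R/(16L^{3/2})$. Hence
$$\ell(\mathbf x^\circ;z)+\ell(\mathbf x^\circ;z')\le-\frac{15G_0R}{16L}.$$
The two bounds differ by $9G_0R/(16L)$. Each risk under consideration is an average of such pair sums, multiplied by $\lfloor N/2\rfloor/N\ge1/3$, or by $1/2$ for the population risk in the i.i.d. case. ∎

### S-III. Proof of Lemma 6

Given the types and labels, the columns $Z_c$ are independent, with laws $\nu_c$.

*One column.* Sort the $m'\le m$ records of the relevant type by label. The column consists of $k$ ones followed by zeros, where $k\in\{0,\dots,m'\}$. On $\mathcal E_2$, each value of $k$ has probability $q_k\ge q:=\eta\zeta$.

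Let $h=\phi^2$ with $\phi\ge0$ and $\mathbb Eh=1$, so that $\max h\le1/q$. By $\ln h\le h-1$ and the Cauchy–Schwarz inequality,
$$\mathbb E[h\ln h]\le\mathrm{Var}(h)\le\frac{(\max h-\min h)^2}4\le\frac{(\max\phi-\min\phi)^2}q\le\frac mq\sum_{j=1}^{m'}(\phi_j-\phi_{j-1})^2.$$

Under any probability law, $\mathbb E[\phi^2\ln(\phi^2/\mathbb E\phi^2)]\ge\mathrm{Var}(\phi)$. Indeed, after normalizing $\mathbb E\phi^2=1$, Jensen's inequality bounds the left side below by $-2\ln\mathbb E\phi\ge1-(\mathbb E\phi)^2$. Hiding record $j$ merges only the states $j-1$ and $j$. Applying the last inequality to this pair gives
$$\mathbb E\Big[h\ln\frac h{\mathbb E_jh}\Big]\ge\frac{q_{j-1}q_j}{q_{j-1}+q_j}(\phi_j-\phi_{j-1})^2\ge\frac q2(\phi_j-\phi_{j-1})^2.$$
Thus $\nu_c$ satisfies (5) with $A=2m/q^2$.

*All columns.* This step is a product argument of the kind used in [19]. Normalize $\mathbb E_\nu h=1$ and let $Z$ have the law $\mathsf P=h\nu$. Write $Z_c^j$ for the entry of record $j$ in column $c$, taken to be constant if the types differ. Then
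$$\begin{aligned}
\mathrm{KL}(\mathsf P\|\nu)&=\sum_c\mathbb E\,\mathrm{KL}\big(\mathsf P(Z_c\mid Z_{<c})\,\|\,\nu_c\big)\\
&\overset{(a)}\le A\sum_{j,c}\mathbb E\,\mathrm{KL}\big(\mathsf P(Z_c^j\mid Z_c^{-j},Z_{<c})\,\|\,\nu_c(\cdot\mid Z_c^{-j})\big)\\
&\overset{(b)}\le A\sum_{j,c}\mathbb E\,\mathrm{KL}\big(\mathsf P(Z_c^j\mid Z^{-j},Z_{<c}^j)\,\|\,\nu_c(\cdot\mid Z_c^{-j})\big)\\
&=A\sum_j\mathbb E\,\mathrm{KL}\big(\mathsf P(Z^j\mid Z^{-j})\,\|\,\nu(\cdot\mid Z^{-j})\big).
\end{aligned}$$
Both equalities are the chain rule, and $(a)$ is the one-column bound. Step $(b)$ holds by convexity of $\mathrm{KL}$, since we condition additionally on $Z_{>c}^{-j}$ without changing the second argument. The resulting inequality is (5). ∎

### S-IV. Proof of Lemma 7

Let $\mathcal H_t=(V_0,\dots,V_t,a_1,\dots,a_t)$. Let $\kappa_t$ be the expected total variation distance between the law of $a_{t+1}$ given $\mathcal H_t$ and the uniform law. Then $\kappa_0=0$.

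Fix $t\ge1$. Given $\mathcal H_{t-1}$, the input and private coins of Alice are independent of those of Bob, because each $a_l$ can be regarded as an extra message from the holder of $\bar\pi_l$. The pointer $a_t$ belongs to the receiver of $V_t$. It is therefore conditionally independent of $(\bar\pi_{t+1},V_t)$.

Let $\mathrm{tv}(a)\in[0,1]$ be the distance from uniform of $\bar\pi_{t+1}(a)$ given $(\mathcal H_{t-1},V_t)$. Then
$$\kappa_t=\mathbb E\sum_a\Pr[a_t=a\mid\mathcal H_{t-1}]\,\mathrm{tv}(a)\le\kappa_{t-1}+\frac1M\sum_a\mathbb E\,\mathrm{tv}(a).$$
The entries of $\bar\pi_{t+1}$ are independent of each other and of $\bar\pi_1,\dots,\bar\pi_t$. Hence
$$\sum_aI\big(\bar\pi_{t+1}(a);\mathcal H_{t-1},V_t\big)\le I(\bar\pi_{t+1};V\mid\bar\pi_1,\dots,\bar\pi_t)\le I_0.$$
The inequalities of Pinsker and Jensen now give $\kappa_t\le\kappa_{t-1}+\sqrt{I_0/(2M)}$. The set in the lemma is determined by $\mathcal H_{L-1}$, so it contains $a_L$ with probability at most $32L/M+\kappa_{L-1}$. ∎
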